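# A Dichotomy for Myopic Information Acquisition from Non-Redundant Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker learns about a scalar state by sampling, one observation at a time, from $K$ correlated Gaussian sources, none of them redundant. She acts at a random exogenous date. Liang, Mu and Syrgkanis proved that for almost all signal variances, myopic, dynamically optimal and fixed-horizon sampling eventually coincide. This paper determines when "almost" can be removed. Eventual equivalence holds for all variances if and only if the suitably normalized prior precision matrix satisfies a three-point ultrametric condition. When the condition fails, the exceptional variances form a residual set of Hausdorff dimension exactly $K-\frac12$. I also characterize equivalence from the first period for all variances, extend the dimension results to sampling in blocks, and give an explicit sufficient condition for algebraic parameters.

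**JEL codes:** C44, D81, D83

**Keywords:** information acquisition, myopic choice, ultrametric, Hausdorff dimension

## 1 Introduction

An analyst valuing a firm can read another management report, or she can investigate one of the biases that distort those reports. The worth of each investigation depends on which others she will carry out later. Always taking the observation that is most informative today may therefore be a mistake.

Liang, Mu and Syrgkanis (2018a), henceforth LMS, showed that with $K$ non-redundant Gaussian sources this mistake is usually temporary. They compare the signal counts produced by myopic sampling, by dynamically optimal sampling, and by optimal sampling for a known horizon. Under a regularity condition the counts eventually differ by at most one (their Theorem 1). For almost every vector of signal variances they are eventually equal (their Theorem 2). LMS also prove eventual equivalence for all variances when $K=2$, and give two counterexamples with $K=3$. This leaves open which priors admit exceptions and how large the exceptional set is.

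This paper answers both questions. Write the payoff-relevant state as a sum $\omega=\xi_1+\dots+\xi_K$, where source $i$ measures $\xi_i$, and let $H$ be the prior precision matrix of $\xi$. Call $H$ *nested* if, for any three distinct sources, the largest of $H_{ij},H_{ik},H_{jk}$ is attained at least twice. With one observation per period, Theorem 1 gives a dichotomy.

(a) If $H$ is nested, the three criteria eventually agree for every vector of signal variances.

(b) Otherwise, agreement fails on a set of variances that has Hausdorff dimension exactly $K-\frac12$ and contains a dense $G_\delta$.

In case (b), the conclusion of LMS is thus generic in measure, while its failure is generic in the sense of Baire category. The failure is visible in behavior. On the dense $G_\delta$, an optimal forecaster with any discount factor in $(0,1)$ rejects the myopic choice infinitely often.

Proposition 1 gives the corresponding necessary and sufficient condition for equivalence from the first period. Theorem 2 treats $B$ observations per period. Among environments satisfying a regularity condition weaker than that of LMS, the exceptions have dimension at most $K-B/2$, and this is sharp for $B\le K-2$. Theorem 3 certifies eventual equivalence for explicit algebraic parameters, which the probabilistic argument of LMS cannot do (see their footnote 95).

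## 2 Related Literature

### 2.1 Dynamic Information Acquisition

The model is that of LMS, and so are four ideas used below: the dynamic Blackwell comparison, which extends Greenshtein (1996); switch deviations; the expansion of marginal values; and the link between exceptions and near-ties among three sources. Their revised paper (2018b) proves generic eventual myopia for any block size and for more general intertemporal payoffs. Neither version characterizes the priors that admit exceptions or computes the dimension of the exceptional set.

Liang, Mu and Syrgkanis (2022) study continuous time, where the integer effects examined here are absent. Liang and Mu (2020) study redundant sources.

### 2.2 Greedy Optimization and Design

The three-point condition is familiar from discrete convex analysis, where it describes quadratic gross-substitutes functions. See Hirai and Murota (2004) and, for the connection with greedy algorithms, Dress and Terhalle (1995). Posterior variance is not quadratic, but the condition turns out to be exact for it as well.

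The recursion in Appendix C resembles the water-filling method of Ribeiro, Riedi and Baraniuk (2006) for sampling the leaves of a tree. Recent work on greedy Gaussian design addresses different questions: approximation ratios (Mussmann, 2026) and diminishing returns (Jain, Seth and Tomar, 2026).

### 2.3 Diophantine Approximation

The exponent $K-B/2$ comes from a nonlinear, inhomogeneous analogue of the theorem of Jarník (1931). The lower bound uses the mass transference principle of Beresnevich and Velani (2006). Theorem 3 uses the subspace theorem of Schmidt (1972).

## 3 Benchmark Case: Two Correlated Biases

Let $\omega,b_2,b_3$ be jointly normal with unit variances. The biases $b_2,b_3$ have correlation $r\in(-1,1)$ and are independent of $\omega$. Three sources report $\omega+b_2+b_3$, $b_2$ and $b_3$, with noise. Taking $\xi=(\omega+b_2+b_3,-b_2,-b_3)$ gives

$$H_{12}=H_{13}=1,\qquad H_{23}=1-\frac{r}{1-r^2}.$$

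The sign of $r$ decides the outcome. If $r\ge0$, myopic sampling is optimal from the first period for all signal variances (Proposition 1). If $r<0$, however slightly, eventual equivalence fails on a residual set of dimension $5/2$ (Theorem 1). It nevertheless holds for every rational $r$ when the signal variances are $(1,2,3)$ (Theorem 3).

## 4 General Model

There are $K\ge2$ states $\theta\sim\mathcal N(\mu^0,V^0)$, with $V^0$ positive definite. Only $\omega=\theta_1$ affects payoffs. An observation of source $i$ equals $\langle c_i,\theta\rangle$ plus independent $\mathcal N(0,\sigma_i^2)$ noise. Let $C$ be the matrix with rows $c_i'$.

Each period the decision-maker (DM) chooses a block of $B\ge1$ observations, possibly at random and on the basis of past realizations. The main model of LMS has $B=1$. A *date* $t\in\{B,2B,\dots\}$ is the number of observations taken so far.

A *decision problem* consists of a full-support distribution $\pi$ of the final date, independent of states and signals, and payoffs $u_t(a,\omega)$. Let

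$$r_t(\mu,v)=\max_a\mathbb E[u_t(a,\omega)\mid\omega\sim\mathcal N(\mu,v)].$$

Maxima are assumed to be attained, and expected payoffs to converge absolutely. Two assumptions of LMS are maintained throughout.

**Assumption 1 (Non-redundancy).** $C$ is invertible, and the first row $w$ of $C^{-1}$ has no zero entry.

**Assumption 2 (Payoff sensitivity).** For each $t$, $v>0$ and action $a$, there is a positive-measure set of $\mu$ at which $a$ does not attain $r_t(\mu,v)$.

Put $\xi_i=w_i\langle c_i,\theta\rangle$ and $s_i=|w_i|\sigma_i$. Then $\omega=\sum_i\xi_i$, and source $i$ reports $\xi_i$ with noise variance $s_i^2$. The matrix $H=\operatorname{Cov}(\xi)^{-1}$ depends only on $(V^0,C)$.

I fix $H$ and vary $s\in(0,\infty)^K$. The map $(\sigma_i^2)_i\mapsto s$ is a diffeomorphism, so it preserves Hausdorff dimension and Baire category.

## 5 Notation and Definitions

A *division* is a vector $q\in\mathbb Z_+^K$ of signal counts, with size $|q|=\sum_iq_i$. A *path* is a coordinatewise nondecreasing sequence $q(0),q(B),\dots$ with $|q(t)|=t$. Write $e_i$ for a unit vector and $\mathbf 1_J$ for the indicator of a set $J$ of sources. For nonempty $J$, let $H_J$ be the principal submatrix and put

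$$H_J(q)=H_J+\operatorname{diag}(q_i/s_i^2)_{i\in J},\qquad f_J(q)=\mathbf 1'H_J(q)^{-1}\mathbf 1 .$$

The posterior variance of $\omega$ is $f=f_{\{1,\dots,K\}}$. The marginal value of source $i$ is $\gamma_i(q)=f(q)-f(q+e_i)$.

A division is *$t$-optimal* if it minimizes $f$ among divisions of size $t$. A strategy is *myopic* if each block minimizes the resulting value of $f$. It is *dynamically optimal* if it maximizes ex ante expected payoff. LMS (Lemmas 2 and 3) show that the first two notions agree with their payoff-based versions.

Let $\mathcal R$ consist of all $t$-optimal divisions, over all dates $t$, together with all divisions reached with positive probability by a myopic strategy or by a dynamically optimal strategy for some decision problem.

**Definition 1.** *Eventual equivalence* holds if there is $T$ such that every $q\in\mathcal R$ with $|q|\ge T$ is $|q|$-optimal. *Immediate equivalence* holds if $T=0$ works. The vector $s$ is *exceptional* if eventual equivalence fails.

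In particular, $T$ does not depend on the decision problem.

**Definition 2.** $H$ is *nested* if for all distinct $i,j,k$ the maximum of $H_{ij},H_{ik},H_{jk}$ is attained at least twice. Write $\kappa=\max_{i\ne j}H_{ij}$.

**Definition 3.** The vector $s$ is *regular* if every nonempty proper subset $J$ contains a source $j$ with $[H_J(q)^{-1}\mathbf 1]_j\neq0$ for all $q\in\mathbb Z_+^J$.

Regularity says that once the components outside $J$ are known, some fixed source in $J$ always has positive value. It is implied by Assumption 4 of LMS. It holds for all $s$ if $H$ is nested or $K\le3$, and in general it holds outside a set of dimension at most $K-1$ (Lemma 3).

## 6 Immediate Equivalence

**Proposition 1.** *Let $B=1$. Immediate equivalence holds for every $s$ if and only if $H$ is nested and $\kappa\operatorname{Var}(\omega)\le1$. The condition is sufficient for every block size.*

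In the three examples of immediate equivalence in Section 7 of LMS, all off-diagonal entries of $H$ are equal. Nested matrices also allow hierarchies of any depth, in which sources within a group are closer substitutes than sources in different groups.

## 7 Eventual Equivalence

### 7.1 Main Result

Say that a set has dimension $a$ *everywhere* if its intersection with each nonempty open subset of $(0,\infty)^K$ has Hausdorff dimension $a$. *Discounted prediction* is the decision problem with $u_t(a,\omega)=-(a-\omega)^2$ and $\pi(t)\propto\delta^{t/B}$.

**Theorem 1 (Dichotomy).** *Let $B=1$, and maintain Assumptions 1 and 2.*

*(a) If $H$ is nested, eventual equivalence holds for every $s$.*

*(b) If $H$ is not nested, the exceptional set has dimension $K-\frac12$ everywhere. It contains a dense $G_\delta$ set $\mathcal G$, also of dimension $K-\frac12$ everywhere, such that for each $s\in\mathcal G$:*

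- *(i) no path is $t$-optimal at all large dates;*
- *(ii) for every $\delta\in(0,1)$, every dynamically optimal strategy for discounted prediction almost surely makes infinitely many non-myopic choices.*

This contains Theorem 2 of LMS. A set of dimension $K-\frac12$ is Lebesgue-null, and late $t$-optimal divisions are unique for almost all $s$. For the latter, late $t$-optimal divisions have positive entries when $s$ is regular (Proposition 2). For distinct $q,q'$ with positive entries, $f(q)-f(q')$ is a nonzero rational function of $s$, because its leading term as $s\to0$ is $\sum_i s_i^2(1/q_i-1/q_i')$.

### 7.2 An Index for Observations

Give the $n$-th observation of source $i$ the index

$$\rho_i(n)=\frac{n-\frac12}{s_i}+(Hs)_i .$$

This is Webster's apportionment rule (Balinski and Young, 1982), shifted by the prior. An equivalent expansion of marginal values appears in Lemma 9 of LMS. All three criteria take observations in almost increasing order of index.

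**Proposition 2.** *Let $s$ be regular and $B$ arbitrary. There are $L,T$ such that every $q\in\mathcal R$ with $|q|=t\ge T$ satisfies*

$$\max_i\rho_i(q_i)\le\min_j\rho_j(q_j+1)+L/t.\tag{1}$$

*Any two members of $\mathcal R$ of the same large size differ by at most one in each coordinate. If $B=1$, then among any $K$ consecutive large dates there is one at which they all coincide.*

This recovers Theorem 1 of LMS under the weaker regularity condition. It also explains the dichotomy. A near-tie between two indices is harmless, since taking the better observation first is optimal at both dates. When three indices nearly tie, the interactions $H_{ij}$ determine the best pair. If one pair is strictly the most complementary, the best single observation can lie outside the best pair. Nestedness rules this out.

### 7.3 Blocks of Observations

**Theorem 2 (Blocks).** *Fix $B\ge1$.*

*(a) If $H$ is nested, no $s$ is exceptional.*

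*(b) The regular exceptional vectors form a set of dimension at most $K-B/2$. This set is empty if $B\ge K-1$.*

*(c) Suppose that for some set $A$ of $B+2$ sources, the sums $R_k=\sum_{j\in A\setminus\{k\}}H_{kj}$ have a unique minimizer $k\in A$. Then there is a dense $G_\delta$ set $\mathcal G$ of regular exceptional vectors, of dimension $K-B/2$ everywhere, on which (i) and (ii) of Theorem 1 hold.*

For $B\le K-2$, the hypothesis of (c) holds for all $H$ outside finitely many hyperplanes. Thus the threshold $B\ge K-1$, which appears in Appendix H of LMS, is sharp.

*Proof of Theorem 1.* For $B=1$ and $A=\{i,j,k\}$, the sum $R_k$ is the unique minimum exactly when $H_{ij}>\max(H_{ik},H_{jk})$. So the hypothesis of Theorem 2(c) says that $H$ is not nested. Irregular vectors have dimension at most $K-1$, and Theorem 2 gives the rest. ∎

### 7.4 Explicit Environments

**Theorem 3 (Algebraic Parameters).** *Suppose $H$ and $s$ have algebraic entries and $s$ is regular. If every set of $B+2$ sources contains three whose values $s_i$ are linearly independent over $\mathbb Q$, then eventual equivalence holds.*

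For example, the conclusion holds in a regular environment with rational $V^0$, $C$ and $\sigma_i^2$ whenever no ratio $\sigma_i^2/\sigma_j^2$, $i\neq j$, is a rational square. This is because square roots of distinct squarefree integers are linearly independent. The two counterexamples of LMS share a prior and have signal variances $(1,1,1)$ and $(2,1,1)$. With variances $(1,2,3)$, that same prior gives eventual equivalence.

## 8 Conclusion

With one observation per period, a finite set of comparisons in the prior precision matrix decides whether eventual equivalence has any exceptions. When exceptions exist, they are null but residual, and their codimension is one half.

The results concern exogenous decision dates and give no explicit bound on $T$. For $2\le B\le K-2$, I obtain only an upper bound on the dimension for the nongeneric matrices that are neither nested nor covered by Theorem 2(c).

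## Appendix A: Preliminary Results

### A.1 Results from the Literature

Write $\mathcal H^a$ for $a$-dimensional Hausdorff measure.

**Transference** (Banaszczyk, 1993). If the dual of a full-rank lattice in $\mathbb R^K$ has shortest nonzero vector of length $\lambda$, then every point of $\mathbb R^K$ lies within distance $K/(2\lambda)$ of the lattice.

**Mass transference** (Beresnevich and Velani, 2006, Theorem 2). Let $0<a<d$, and take a sequence of balls in $\mathbb R^d$ with radii $r_n\to0$. Suppose almost every point lies in infinitely many of the concentric balls of radii $r_n^{a/d}$. Then the points lying in infinitely many of the original balls have infinite $\mathcal H^a$-measure in every ball.

The same holds inside a closed box if the hypothesis holds almost everywhere in the box. To see this, add balls disjoint from the box, with radii tending to zero, that cover its complement infinitely often.

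**Slicing** (Mattila, 1995, Theorem 7.7). If $E\subset\mathbb R^{K-d}\times\mathbb R^d$ and $\mathcal H^{a+K-d}(E)=0$, then the section of $E$ over almost every point of $\mathbb R^{K-d}$ is $\mathcal H^a$-null.

**Subspace theorem** (Schmidt, 1972). Let $L_1,\dots,L_n$ be linearly independent linear forms in $n$ variables with real algebraic coefficients, and let $\varepsilon>0$. The nonzero $x\in\mathbb Z^n$ with $\prod_l|L_l(x)|<\|x\|^{-\varepsilon}$ lie in finitely many proper subspaces of $\mathbb Q^n$.

### A.2 Marginal Values

The Sherman–Morrison formula gives

$$f_J(q)-f_J(q+e_j)=\frac{[H_J(q)^{-1}\mathbf 1]_j^2}{s_j^2+[H_J(q)^{-1}]_{jj}}.\tag{2}$$

By block inversion, $f(q)\to f_J(q_J)$ when the counts outside $J$ tend to infinity and $q_J$ is fixed. Also, $f(q)\to0$ when all counts tend to infinity.

**Lemma 1.** *Let $\underline q=\min_iq_i\to\infty$. Uniformly for $s$ in compact sets,*

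$$\gamma_i(q)^{-1/2}=\frac{q_i}{s_i}\bigl(1+O(1/\underline q)\bigr),\qquad \frac{\partial\gamma_i(q)}{\partial s_k}=\mathbb 1_{i=k}\frac{2s_i}{q_i^2}+O(\underline q^{-3}).\tag{3}$$

*If $q=\tau s+O(1)$, then for every source $i$ and set $J$,*

$$\gamma_i(q)^{-1/2}=\rho_i(q_i+1)+O(1/\tau),\tag{4}$$

$$f(q)-f(q+\mathbf 1_J)=\sum_{i\in J}\gamma_i(q)+\frac2{\tau^4}\sum_{\substack{i,j\in J\\ i<j}}H_{ij}+O(\tau^{-5}).\tag{5}$$

*Proof.* Put $P_{ij}=s_iH_{ij}s_j$, $Q=\operatorname{diag}(q)$, $\Sigma=(P+Q)^{-1}$ and $x=\Sigma s$. Then

$$f=s'\Sigma s,\qquad \gamma_i=\frac{x_i^2}{1+\Sigma_{ii}},\qquad q_ix_i=s_i-(Px)_i.$$

Both $\Sigma$ and its derivatives $-\Sigma(\partial P/\partial s_k)\Sigma$ are $O(1/\underline q)$. Hence so are $Px$ and its derivatives. This proves (3).

Now let $q=\tau s+O(1)$, so that $x_i=\tau^{-1}+O(\tau^{-2})$ for all $i$. The identity $\Sigma=Q^{-1}-Q^{-1}PQ^{-1}+Q^{-1}P\Sigma PQ^{-1}$ gives

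$$\Sigma_{ii}=1/q_i+O(\tau^{-2}),\qquad \Sigma_{ij}=-H_{ij}\tau^{-2}+O(\tau^{-3})\quad(i\ne j).$$

Moreover,

$$\frac1{x_i}=\frac{q_i+\sum_kP_{ik}x_k/x_i}{s_i}=\frac{q_i}{s_i}+(Hs)_i+O(1/\tau).$$

Multiplying by $(1+\Sigma_{ii})^{1/2}$ gives (4).

For $i\ne j$, an observation of $i$ changes $x_j$ by

$$-\frac{\Sigma_{ij}x_i}{1+\Sigma_{ii}}=H_{ij}\tau^{-3}+O(\tau^{-4}),$$

and changes $\Sigma_{jj}$ by $O(\tau^{-4})$. It therefore changes $\gamma_j$ by $2H_{ij}\tau^{-4}+O(\tau^{-5})$. Adding the sources of $J$ one at a time gives (5). ∎

### A.3 Nested Matrices and Regularity

For $|J|\ge2$, let $\kappa_J$ be the largest off-diagonal entry of $H_J$.

**Lemma 2.** *If $H_J$ is nested and $|J|\ge2$, then $J$ splits into nonempty sets $J_1,J_2$ such that*

$$H_J(q)-\kappa_J\mathbf 1\mathbf 1'=M_1(q)\oplus M_2(q),\qquad M_l(q)=H_{J_l}(q)-\kappa_J\mathbf 1\mathbf 1',$$

*where $M_2(q)$ is positive definite for all $q\ge0$.*

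*Proof.* The relation "$i=j$ or $H_{ij}<\kappa_J$" is an equivalence relation by nestedness, and it has at least two classes. Splitting one class from the rest gives the direct sum.

If neither block were positive definite at $q=0$, the quadratic form of the direct sum would be nonpositive on a two-dimensional subspace. That subspace contains a nonzero $z\perp\mathbf 1$, and then $z'H_Jz\le0$, a contradiction. Label a positive definite block $M_2$. Increasing $q$ keeps it positive definite. ∎

**Lemma 3.** *The irregular vectors lie in a countable union of zero sets $Z_1,Z_2,\dots$ of nonzero polynomials. If $H$ is nested or $K\le3$, every $s$ is regular.*

*Proof.* Let $D_j(M)$ be the determinant of $M$ with column $j$ replaced by $\mathbf 1$. By Cramer's rule, regularity asks that each nonempty proper $J$ contain a $j$ with $D_j(H_J(q))\neq0$ for all $q$.

Since $H_J^{-1}\mathbf 1\ne0$, some $j$ has $D_j(H_J)\ne0$. For each $q$, the determinant $D_j(H_J(q))$ is then a polynomial in the $s_i^{-2}$ with nonzero constant term. This proves the first claim.

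Next, if $H_J$ is nested, some $j\in J$ has $D_j(H_J(q))>0$ for all $q$. This is clear for singletons. Otherwise use Lemma 2, and choose $j\in J_1$ by induction. Subtracting a multiple of $\mathbf 1\mathbf 1'$ does not change $D_j$, so

$$D_j(H_J(q))=D_j(M_1(q))\det M_2(q)=D_j(H_{J_1}(q))\det M_2(q)>0.$$

All proper principal submatrices are nested if $H$ is nested or $K\le3$. ∎

Assumption 4 of LMS requires, for each $J$, a source $j\in J$ whose value is bounded away from zero when $q_j=0$ and the counts outside $J$ are large. Sending those counts to infinity gives $D_j(H_J(q))\ne0$ by (2). This determinant does not involve $q_j$, so their assumption implies regularity.

## Appendix B: Proof of Proposition 2

### B.1 Dynamic Comparison

The next result is Lemma 7 of LMS, stated for blocks. The proof uses a Brownian time change, in the spirit of their continuous-time work.

**Lemma 4.** *Let $S$ be a strategy. To each finite path $(q(0),\dots,q(t))$ that has positive probability under $S$, assign a division $\tilde q(t)$, so that the divisions assigned to its initial segments form a path. If always $f(\tilde q(t))\le f(q(t))$, with at least one strict inequality, then $S$ is not dynamically optimal.*

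*Proof.* Put $v(q)=f(0)-f(q)$. Given the past and the chosen block, the posterior mean of $\omega$ moves by a centered normal variable of variance $v(q(t))-v(q(t-B))$. So $S$ can be simulated from a Brownian motion $W$ started at the prior mean. Take $W(v(q(t)))$ as the posterior mean, and use independent randomization to draw the signals conditionally on this mean and the past.

In the simulation, $q(t)$ and $\tilde q(t)$ are determined by the randomization and by $W$ up to time $v(q(t-B))\le v(\tilde q(t-B))$. The DM can therefore follow $\tilde q$. She constructs $W$ by joining her own successive posterior means with independent Brownian bridges, and runs the simulation to find her next block.

Her posterior mean at date $t$ is $W(v(\tilde q(t)))$. By the strong Markov property, conditionally on the simulated history through $t$, it equals $W(v(q(t)))$ plus a centered normal variable of variance $f(q(t))-f(\tilde q(t))$. Copying the action of $S$ therefore gives her the same expected payoff as $S$. By Assumption 2, optimizing does strictly better whenever that variance is positive. Since $\pi$ has full support, $S$ is not optimal. ∎

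### B.2 An Exchange Property

**Lemma 5.** *Let $q\in\mathcal R$, let $I$ be a nonempty set of sources with positive counts, and let $j\notin I$. There are $i\in I$ and $q'\in\mathcal R$ with*

$$q'_I\ge q_I,\qquad q'_j\le q_j,\qquad f(q')\le f(q'-e_i+e_j).$$

*Proof.* If $q$ is $|q|$-optimal, take $q'=q$. Otherwise fix a positive-probability path to $q$ under a myopic or dynamically optimal strategy. Let $t_0$ be the last date on it whose block contains a source in $I$, and let $i$ be such a source. For a myopic strategy, $q'=q(t_0)$ works.

For a dynamically optimal strategy, consider the paths that agree with the fixed path through $t_0$. On these, put $\tilde q(t)=q(t)-e_i+e_j$ for $t\ge t_0$, as long as $q_j(t)=q_j(t_0)$. Put $\tilde q=q$ in all other cases. This defines paths: one $i$ is replaced by $j$ at $t_0$, and the next $j$, if there is one, is replaced by $i$. By Lemma 4, the modification cannot strictly lower $f$ at every modified division. Take $q'$ to be a division at which it does not. ∎

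### B.3 Completing the Proof

*Step 1: $\underline q\to\infty$ as $|q|\to\infty$ in $\mathcal R$.* Suppose not. Then $\mathcal R$ has a limit point in the compact space $(\mathbb Z_+\cup\{\infty\})^K$ whose set $I$ of infinite coordinates is nonempty and proper. Choose such a limit point with $I$ maximal, and a sequence $q^n\in\mathcal R$ converging to it. Let $j\in J=I^c$ be the source given by regularity.

Apply Lemma 5 to each $q^n$. Along a subsequence, $i$ is constant and the divisions $q'^n$ converge to some $q'$. Their counts in $I$ diverge and their $j$-th counts are bounded. By maximality, the infinite coordinates of $q'$ are exactly $I$. Taking limits gives $f_J(q'_J)\le f_J(q'_J+e_j)$, which contradicts (2) and regularity.

*Step 2: proportionality.* Let $q\in\mathcal R$ have large size $t$, and let $i\neq j$. Apply Lemma 5 with $I=\{i\}$ and put $p=q'-e_i$, so that $\gamma_i(p)\ge\gamma_j(p)$. Since $|q'|\ge q_i$, Step 1 makes $\underline p$ large. By (3),

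$$\frac{q_i-1}{s_i}\le\frac{p_i}{s_i}\le\bigl(1+O(1/\underline p)\bigr)\frac{q_j}{s_j}.\tag{6}$$

Hence there is $c>0$ such that $\underline q\ge c|q|$ for all large $q\in\mathcal R$. Applying this to $q'$ gives $\underline p\ge c^2t-1$. Now (6) yields $q_i/s_i\le q_j/s_j+O(1)$. Thus $q=\tau s+O(1)$ uniformly on $\mathcal R$, where $\tau=|q|/\sum_ks_k$.

*Step 3: the index.* By Step 2, (4) applies at $p$, and

$$\rho_i(q_i)\le\rho_i(p_i+1)\le\rho_j(p_j+1)+O(1/t)\le\rho_j(q_j+1)+O(1/t).$$

This is (1).

Suppose $q,q'\in\mathcal R$ have size $t$ and $q_i\ge q_i'+2$. Some $j$ has $q_j<q_j'$, so

$$\rho_i(q_i)\le\rho_j(q_j')+L/t\le\rho_i(q_i'+1)+2L/t\le\rho_i(q_i)-1/s_i+2L/t.$$

This is impossible for large $t$.

Finally, list all indices $\rho_i(n)$, $n\ge1$, as $y_1\le y_2\le\cdots$. Any $K+1$ consecutive terms include two from the same source. So among any $K$ consecutive values of $t$, one has $y_{t+1}-y_t\ge1/(K\max_ks_k)$. At such a large $t$, inequality (1) forces $q$ to consist of the $t$ observations of lowest index. ∎

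## Appendix C: Proofs for Nested Matrices

**Lemma 6.** *Suppose $H$ is nested and $\kappa f(q^0)\le1$. For each $t\ge|q^0|$, every minimizer of $f$ over $\{q\ge q^0:|q|=t\}$ lies below a minimizer over $\{q\ge q^0:|q|=t+1\}$.*

*Proof.* For real $b$, the matrix $H_J(q)-b\mathbf 1\mathbf 1'$ is positive semidefinite exactly when $bf_J(q)\le1$, and positive definite exactly when $bf_J(q)<1$. When $bf_J\le1$, define

$$g_{J,b}=\frac{f_J}{1-bf_J}\in(0,\infty].$$

When finite, this equals $\mathbf 1'(H_J(q)-b\mathbf 1\mathbf 1')^{-1}\mathbf 1$.

For a function $g$ on $\{q_J\ge q^0_J\}$, let $F(n)$ be its minimum at *level* $|q_J-q_J^0|=n$. Call $g$ *layered* if:

- $F(n)<\infty$ for $n\ge1$;
- the increments of $F$ are nondecreasing, the first possibly being $-\infty$;
- every minimizer at one level lies below a minimizer at the next.

I claim that $g_{J,b}$ is layered whenever $bf_J(q^0)\le1$ and, if $|J|\ge2$, also $b\ge\kappa_J$. The first property holds because, by (2), some observation strictly lowers $f_J$. The others follow by induction on $|J|$.

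For $J=\{i\}$, the function $g_{J,b}=1/(H_{ii}-b+q_i/s_i^2)$ is convex. For $|J|\ge2$, we have $\kappa_Jf_J(q^0)\le1$, so both blocks in Lemma 2 are positive semidefinite for $q\ge q^0$. Therefore

$$g_{J,\kappa_J}=g_{J_1,\kappa_J}+g_{J_2,\kappa_J}.$$

Both summands are layered by induction, and the second is finite.

A minimizer of the sum at level $n\ge1$ consists of minimizers of the summands at levels $k$ and $n-k$, where $k$ minimizes $F_1(k)+F_2(n-k)$. Each $F_l$ has nondecreasing increments, so a split is optimal exactly when it uses $n$ smallest terms of the two increment sequences. Adding a smallest unused increment extends it to an optimal split of $n+1$. The increments for the sum are the two sequences merged in increasing order. So $g_{J,\kappa_J}$ is layered.

If $b>\kappa_J$, then $g_{J,b}=\varphi(g_{J,\kappa_J})$, where $\varphi(y)=y/(1-(b-\kappa_J)y)$. This function is strictly increasing and convex on $[0,1/(b-\kappa_J)]$, so $g_{J,b}$ is layered. This proves the claim.

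Finally, $f$ is a strictly increasing function of $g_{\{1,\dots,K\},\kappa}$. ∎

Suppose a strategy reaches a division $q^0$ as in Lemma 6. If it is myopic, induction shows that at every later date it minimizes $f$ among divisions above $q^0$. If it is dynamically optimal, the same holds almost surely. Otherwise, replacing its continuations from $q^0$ by an increasing chain of minimizers would contradict Lemma 4.

*Proof of Theorem 2(a).* Every $s$ is regular by Lemma 3. By Step 1 of Appendix B.3, there is a date $T_0$ such that all $q^0\in\mathcal R$ of size $T_0$ satisfy $\kappa f(q^0)\le1$. From then on, myopic and dynamically optimal strategies minimize $f$ above their division at $T_0$. For large $t$, every $t$-optimal division has all counts at least $T_0$, so these constrained minimizers are $t$-optimal. ∎

*Proof of Proposition 1.* Sufficiency follows by taking $q^0=0$, since $f(0)=\operatorname{Var}(\omega)$. Nestedness is necessary by Theorem 1(b).

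Suppose then that $H$ is nested and $\kappa f(0)>1$. Split all sources as in Lemma 2. The vector $z=H^{-1}\mathbf 1$ satisfies

$$M_2(0)z_{J_2}=(1-\kappa f(0))\mathbf 1\neq0.$$

By (2), some source in $J_2$ has positive initial value. Take $s_i$ so large for $i\in J_1$ that every $1$-optimal division uses a source in $J_2$.

Let $t^*$ be the smallest size of a division with $\kappa f(q)\le1$. Since $\kappa>0$, every $t^*$-optimal division satisfies this inequality. The inequality says that $M_1(q)$ is positive semidefinite, a condition that does not involve $q_{J_2}$. By minimality of $t^*$, every $t^*$-optimal division has $q_{J_2}=0$. So no path is optimal at both dates $1$ and $t^*$. ∎

## Appendix D: Proofs of Theorems 2(b) and 3

**Lemma 7.** *If $s$ is regular and exceptional, there are a set $A$ of $B+2$ sources, a constant $L'$, and infinitely many $n\in\mathbb Z_{>0}^A$ with*

$$|\rho_i(n_i)-\rho_j(n_j)|\le L'/\max_kn_k\qquad(i,j\in A).\tag{7}$$

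*Proof.* Suppose that for all large $t$, every $q\in\mathcal R$ of size $t$ lies below every $q'\in\mathcal R$ of size $t+B$. Then from any late member of $\mathcal R$, one can follow a path that is optimal at all later dates. Myopic strategies do so, and by Lemma 4 so do dynamically optimal ones. Hence $s$ is not exceptional.

So for infinitely many $t$, there are such $q,q'$ and a source $i$ with $q_i>q'_i$. At least $B+1$ pairs $(j,n)$ then satisfy $q_j<n\le q'_j$. For each of them, (1) applied to $q$ and to $q'$ gives

$$\rho_i(q_i)\le\rho_j(n)+L/t,\qquad \rho_j(n)\le\rho_i(q_i'+1)+L/t\le\rho_i(q_i)+L/t.$$

Thus $B+2$ observations have indices within $2L/t$ of each other. For large $t$ they belong to distinct sources. Their counts tend to infinity and are at most $t+B$. Pass to a subsequence on which the set of sources is fixed. ∎

*Proof of Theorem 2(b).* If $B\ge K-1$, no such $A$ exists. Otherwise, by countable stability of dimension, it suffices to fix $A=\{1,\dots,B+2\}$, an integer $L'$, and a compact box of vectors $s$.

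Let $E_n$ be the set of $s$ in the box that satisfy (7), and put $N=n_1$. If $E_n\ne\emptyset$, then every $n_j$ is $O(N)$, and is also at least a constant multiple of $N$ when $N$ is large. So there are $O(N^{B+1})$ relevant $n$ for each $N$.

Suppose $s,s'\in E_n$ differ by at most $N^{-2}$ in each coordinate outside $\{2,\dots,B+2\}$. Put $\Delta=\max_{2\le j\le B+2}|s_j-s_j'|$. Comparing $\rho_j(n_j)-\rho_1(n_1)$ at the two points gives

$$(n_j-\tfrac12)\,|1/s_j-1/s_j'|=O(\Delta+1/N).$$

Hence $\Delta=O(N^{-2})$ for large $N$. So $E_n$ is covered by $O(N^{2(K-B-1)})$ sets of diameter $O(N^{-2})$. The series

$$\sum_NN^{B+1}\,N^{2(K-B-1)}\,N^{-2a}$$

converges for $a>K-B/2$. For such $a$, the points lying in infinitely many $E_n$ form an $\mathcal H^a$-null set. ∎

*Proof of Theorem 3.* Suppose $s$ is exceptional. In the set $A$ of Lemma 7, choose sources, labeled $1,2,3$, with $s_1,s_2,s_3$ linearly independent over $\mathbb Q$. Consider the forms $x_0$, $x_1$ and

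$$\frac{x_j-x_0/2}{s_j}-\frac{x_1-x_0/2}{s_1}+\bigl((Hs)_j-(Hs)_1\bigr)x_0\qquad(j=2,3).$$

They are linearly independent and have algebraic coefficients. By (7), their product at $x=(1,n_1,n_2,n_3)$ is $O(1/\|x\|)$ for infinitely many $n$.

By the subspace theorem, infinitely many of these satisfy a single nontrivial rational relation $y_0+y_1n_1+y_2n_2+y_3n_3=0$. Necessarily $(y_1,y_2,y_3)\ne0$. Since $n_j/n_1\to s_j/s_1$, it follows that $y_1s_1+y_2s_2+y_3s_3=0$, a contradiction. ∎

## Appendix E: Proof of Theorem 2(c)

Relabel so that $A=\{1,\dots,B+2\}$ and $R_1<R_k$ for $k\in A\setminus\{1\}$. Put $\eta=1/(4\max_ks_k)$.

Call a division $q$ an *$m$-conflict* for $s$ if $|q|\ge m$, the integer $|q|+1$ is a multiple of $B$, and

$$\rho_k(q_k)+\eta<\rho_i(q_i+1)<\rho_k(q_k+1+\mathbb 1_{k\in A})-\eta\qquad(i\in A,\ 1\le k\le K),\tag{8}$$

$$0<\gamma_1(q)-\gamma_j(q)<|q|^{-4}/m\qquad(j\in A\setminus\{1\}).\tag{9}$$

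Condition (8) separates the next observations of the sources in $A$ from all other observations. Condition (9) makes source 1 the best of them by a small margin.

With $Z_l$ as in Lemma 3, let $G_m$ be the set of $s\notin Z_1\cup\dots\cup Z_m$ that have an $m$-conflict. These sets are open and decrease with $m$. So $\mathcal G=\bigcap_mG_m$ is a $G_\delta$ set of regular vectors.

### E.1 Equivalence Fails on $\mathcal G$

Fix $s\in\mathcal G$ and an $m$-conflict $q$ with $m$ large. Put $t=|q|$ and $q^+=q+\mathbf 1_A$. By (8), $q=\tau s+O(1)$ with $\tau$ proportional to $t$.

At each of $q$ and $q^+$, every unused index exceeds every used index by more than $\eta$. A division incomparable with either one would use an unused observation and omit a used one. It would thus violate (1) if its size were large. So all large members of $\mathcal R$ are comparable with both $q$ and $q^+$.

In particular, members of $\mathcal R$ of size $t+1$ have the form $q+e_i$, and those of size $t+B+1$ have the form $q^+-e_k$, with $i,k\in A$. By (9), the unique $(t+1)$-optimal division is $q+e_1$. By (5) and (9), for $k\in A\setminus\{1\}$,

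$$f(q^+-e_k)-f(q^+-e_1)=\gamma_k(q)-\gamma_1(q)+\frac{2(R_k-R_1)}{\tau^4}+O(\tau^{-5})\ge ct^{-4},\tag{10}$$

where $c>0$ does not depend on $m$. So the unique $(t+B+1)$-optimal division is $q^+-e_1$, which does not lie above $q+e_1$. This proves (i), and hence that $s$ is exceptional.

In discounted prediction, the expected loss is $\mathbb E\sum_{t'}\pi(t')f(q(t'))$. Every path is itself a strategy, so an optimal strategy almost surely follows a path that minimizes this sum. By the comparability above, that path satisfies $q(t+1-B)\le q$ and $q(t+2B+1)\ge q^+$.

Suppose $q(t+1)=q+e_1$. Then $q(t+B+1)=q^+-e_k$ with $k\ne1$. Replacing these two divisions by $q+e_2$ and $q^+-e_1$ gives another path. By (9) and (10), its loss is lower by at least $\pi(t+1)t^{-4}(\delta c-1/m)$, which is positive for large $m$.

Hence $q(t+1)\neq q+e_1$. But $q+e_1$ was reachable, so it was the unique myopic choice. This holds for all large $m$, which proves (ii).

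### E.2 Constructing Conflicts

Fix a compact box $U\subset(0,\infty)^K$ with nonempty interior. Put $d=B+1$, take $0<\varepsilon<1/(2d)$, and let $h=N^{-1/d+\varepsilon}$ for large integers $N$. Constants below are uniform on a neighborhood of $U$. A *slice* is a set on which only the $d$ coordinates $s_2,\dots,s_{d+1}$ vary.

*Step 1: approximate ties.* For $s\in U$, put $\alpha_k=s_k/s_1$. Let $h_k=h$ for $2\le k\le d+1$, and $h_k=1/8$ for $k>d+1$. The lattice

$$\Lambda=\Bigl\{\Bigl(\frac{z_1}N,\Bigl(\frac{\alpha_kz_1-z_k}{h_k}\Bigr)_{k\ge2}\Bigr):z\in\mathbb Z^K\Bigr\}$$

has dual

$$\Lambda^*=\Bigl\{\Bigl(N\bigl(y_1+\textstyle\sum_{k\ge2}\alpha_ky_k\bigr),(-h_ky_k)_{k\ge2}\Bigr):y\in\mathbb Z^K\Bigr\}.$$

Suppose $N>BK$ and $\Lambda^*$ has a nonzero vector of length at most $BK$. Then $(y_2,\dots,y_K)\ne0$, each $|y_k|\le BK/h_k$, and $\sum_{k\ge2}\alpha_ky_k$ is within $BK/N$ of an integer. There are $O(h^{-d})$ such vectors $(y_2,\dots,y_K)$, and each confines $s$ to a set of measure $O(1/N)$. So a short dual vector exists only on a subset of $U$ of measure $O(N^{-d\varepsilon})$.

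The sets $Z_l$ are closed and null. Choose integers $m(N)\le\log N$ tending to infinity so slowly that the points of $U$ within $1/N$ of $Z_1\cup\dots\cup Z_{m(N)}$ have measure tending to zero. Call $s$ *$N$-good* if it is not such a point and has no short dual vector. By Fatou's lemma, almost every $s\in U$ is $N$-good for infinitely many $N$.

Let $s^\circ$ be $N$-good. By transference, every translate of $B\Lambda$ meets every unit ball. Also,

$$s_k^\circ\bigl(\rho_1(q_1+1)-\rho_k(q_k+1)\bigr)=\alpha_kq_1-q_k+\beta_k,$$

where $\beta_k$ does not depend on $q$. Hence there is $q\in B\mathbb Z^K-e_1$ with $N\le q_1\le3N$ such that, at $s^\circ$,

$$\begin{aligned}s_j^\circ\,\bigl|\rho_j(q_j+1)-\rho_1(q_1+1)\bigr|&\le h&&(j\in A),\\ s_k^\circ\bigl(\rho_k(q_k+1)-\rho_1(q_1+1)\bigr)&\in[\tfrac38,\tfrac58]&&(k\notin A).\end{aligned}\tag{11}$$

Thus $q=\tau s^\circ+O(1)$ with $\tau$ of order $N$. For large $N$, $q$ is a division with $|q|\ge N$, and $B$ divides $|q|+1$.

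By (11), condition (8) holds at $s^\circ$ with slack at least $\eta/2-O(h)$. Moving $s$ by $O(h/N)$ changes the relevant indices and $\eta$ by $O(h)$. So (8) survives such a move.

*Step 2: adjusting the variances.* Keep $q$ fixed. On the slice through $s^\circ$, define

$$\Phi_j(s)=N^2\Bigl(\gamma_j(q)-\gamma_1(q)+\frac{|q|^{-4}}{2\log N}\Bigr),\qquad 2\le j\le d+1.$$

By (4) and (11), $\Phi(s^\circ)=O(h/N)$. By (3), the Jacobian of $\Phi$ is a diagonal matrix with entries between two positive constants, plus $O(1/N)$.

Consider the cube centered at $s^\circ$ whose half-side is a sufficiently large constant times $h/N$. Each $\Phi_j$ is negative on its lower $j$-th face and positive on its upper $j$-th face. By the Poincaré–Miranda theorem, $\Phi$ vanishes at some point $s^*$ of the cube.

The Jacobian is bounded and $m(N)\le\log N$. So (9) holds with $m=m(N)$ on a ball of radius $c'N^{-2}/\log N$ about $s^*$, for a constant $c'>0$. This ball lies within $O(h/N)<1/N$ of $s^\circ$. Hence it satisfies (8) and avoids $Z_1,\dots,Z_{m(N)}$.

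In summary, for large $N$, every $N$-good point lies within $O(N^{-1-1/d+\varepsilon})$ of a ball in its slice that has radius $c'N^{-2}/\log N$ and is contained in $G_{m(N)}$.

### E.3 The Dimension of $\mathcal G$

By Fubini's theorem, in almost every slice of $U$, almost every point is $N$-good for infinitely many $N$. Fix such a slice, viewed as a box in $\mathbb R^d$, and put

$$r_N=N^{-2-\varepsilon},\qquad a=\frac{d+1-2d\varepsilon}{2+\varepsilon}<d.$$

Let $\mathcal B_N$ be the finite family of balls of radius $r_N$, with centers in $r_N\mathbb Z^d$, that meet this box and lie in $G_{m(N)}$.

For an interior point that is $N$-good with $N$ large, the ball found in Appendix E.2 contains a member of $\mathcal B_N$. Since $r_N^{a/d}=N^{-1-1/d+2\varepsilon}$, almost every point of the box lies in infinitely many of these balls after they are enlarged to radius $r_N^{a/d}$.

A point in infinitely many of the original balls belongs to $\mathcal G$. By mass transference, the section of $\mathcal G\cap U$ in this slice has infinite $\mathcal H^a$-measure. By slicing,

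$$\dim_H(\mathcal G\cap U)\ge a+K-d.$$

Letting $\varepsilon\to0$ gives

$$\dim_H(\mathcal G\cap U)\ge\frac{d+1}2+K-d=K-\frac B2.$$

Theorem 2(b) gives the reverse inequality. Since $U$ was arbitrary, $\mathcal G$ has dimension $K-B/2$ everywhere, and in particular it is dense. ∎
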